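# Well-posed and unbiased natural gradient variational inference from gradient evaluations alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for stochastic natural gradient variational inference (NGVI) require an unbiased gradient estimator that almost surely keeps the iterates in the parameter domain. For Gaussian approximations of a strongly log-concave posterior, sampled Hessians meet both requirements. We ask whether evaluations of the log-posterior and its gradient can do the same. For estimators that are linear in these evaluations, such as the score and reparametrization estimators, we show that a unit step in dimension $d$ needs $e^{\Omega(d)}$ evaluations, already at condition number $\kappa=2$. We then construct a nonlinear estimator that is exactly unbiased, always positive definite, and uses at most $\lceil\frac14\sqrt\kappa\log(4d)\rceil+16$ gradients. Unless the variance is enormous, this order is optimal for $2\le\kappa\le d^{2-\delta}$, and the constant $\frac14$ is optimal when $\kappa\to\infty$ with $\kappa=d^{o(1)}$.

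## 1 INTRODUCTION

Variational inference (VI) replaces a posterior distribution by its closest element in a tractable family. Over an exponential family, a natural gradient step averages the current natural parameter with a stochastic gradient. This structure underlies the non-asymptotic analyses of Wu and Gardner (2024), Sun et al. (2025) and Guilmeau et al. (2026).

The last of these works covers several step size and sample size schedules. Its standing assumptions include that the iterates are almost surely well defined (A3) and that the estimator is unbiased (A4). For Gaussian families, (A3) says that a random precision matrix is positive definite. Their Monte Carlo estimator achieves this by sampling Hessians of the log-posterior. Black-box VI often has only gradients, and the usual gradient-based estimates of a Hessian are indefinite. Clipping or rejecting them gives up (A4). It is thus natural to ask whether (A3) and (A4) are compatible at all without second derivatives, and if so for which step and sample sizes.

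We make three contributions. **(1)** We show that linear estimators need exponentially many evaluations to allow a unit step, however the evaluation points are coupled. **(2)** We construct a nonlinear estimator that satisfies (A3) and (A4) at every step size with $\mathcal O(\sqrt\kappa\log d)$ gradients. It needs no regularity beyond a Lipschitz gradient. Its main ingredient is a control variate that is exactly centered, is never more than slightly negative, and is large whenever finite differences fail to behave like products with a symmetric matrix. **(3)** We prove a matching lower bound for adaptive nonlinear estimators, including the leading constant.

Sections 2 and 3 set up the problem. Section 4 states the results, and Section 5 translates them into constraints on schedules. Section 6 discusses related work. All proofs are in the Appendix.

## 2 BACKGROUND

**Notation** Throughout, $d\ge2$. We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The $L^1$ norm of a function and the total variation norm of a signed measure are both written $\|\cdot\|_1$. The Chebyshev polynomial $T_n$ satisfies $T_n(\cosh t)=\cosh(nt)$.

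**Targets** Fix $0<\alpha<\beta$ and $\kappa=\beta/\alpha$. We consider $\pi\propto e^{-V}$ with $V$ in the class $\mathcal V$ of $\alpha$-strongly convex functions with $\beta$-Lipschitz gradient. The Hessian of $V$ exists almost everywhere.

**NGVI over Gaussians** Let $q_\omega=\mathcal N(\mu,\Sigma)$ have expectation parameter $\omega$ and natural parameter $\theta=(\Sigma^{-1}\mu,-\frac12\Sigma^{-1})$. A step of size $\eta\in(0,1]$ sets $\theta_+=(1-\eta)\theta+\eta g$, where $g$ estimates
$$\nabla_\omega\mathbb E_{q_\omega}[\log\pi]=\big(H\mu-\mathbb E_{q_\omega}[\nabla V],\,-\tfrac12H\big),\qquad H=\mathbb E_{q_\omega}[\nabla^2V].$$
Write $-\frac12\hat H$ for the second component of $g$. The step is well posed if and only if
$$(1-\eta)\Sigma^{-1}+\eta\hat H\succ0.\tag{1}$$
The Bregman projection of Guilmeau et al. (2026) is applied after this step and is defined only when (1) holds. The first component of $g$ is unconstrained, and $\hat H\mu-\nabla V(X)$ with $X\sim q_\omega$ estimates it with one more gradient. We therefore count only the evaluations spent on $\hat H$.

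## 3 FIRST-ORDER STOCHASTIC NGVI

### 3.1 Admissible estimators

**Definition 1.** An *$N$-query estimator* knows $(\omega,\eta,\alpha,\beta)$, draws a random seed, evaluates $(V,\nabla V)$ at no more than $N$ points, and returns $\hat H\in\mathbb S^d$. Each point, and the output, is an everywhere defined Borel function of the seed and the previous answers.

- It is *$\eta$-admissible* if, for every $V\in\mathcal V$, we have $\mathbb E[\hat H]=H$ and (1) holds almost surely.
- It is *linear* if the points depend only on the seed and, given the seed, $\hat H$ is an affine function of the answers.

Linear estimators include the score and reparametrization estimators and finite differences, with any antithetic, quasi-Monte Carlo or importance sampling design. Using a $1$-admissible estimator at each iterate ensures (A3) and (A4) for every sequence of step sizes in $(0,1]$.

### 3.2 Normalization

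Write
$$V(x)=\tfrac{\alpha+\beta}4|x|^2+\tfrac{\beta-\alpha}2U(x),\qquad \hat H=\tfrac{\alpha+\beta}2I+\tfrac{\beta-\alpha}2\hat B.$$
Then $U$ ranges over the class $\mathcal U$ of functions with $1$-Lipschitz gradient, and unbiasedness reads $\mathbb E[\hat B]=\bar B:=\mathbb E_{q_\omega}[\nabla^2U]$. Let $s_-$ and $s_+$ be the smallest and largest eigenvalues of $\Sigma^{-1}$, and set
$$c_\pm=\frac{\kappa+1}{\kappa-1}+\frac{2(1-\eta)s_\pm}{\eta(\beta-\alpha)}.$$
Then
$$\hat B\succ-c_-I\ \Longrightarrow\ (1)\ \Longrightarrow\ \hat B\succ-c_+I.$$
The two constants coincide if $\eta=1$ or if $\Sigma$ is isotropic. We call $v=\max\{1,\sup_{U\in\mathcal U}\mathbb E\|\hat B\|^2/c_+^2\}$ the *relative second moment* of the estimator.

## 4 THE COST OF WELL-POSEDNESS

### 4.1 Linear estimators

Our first result shows that a linear estimator gains very little from more samples. Two evaluations handle any $c_->\sqrt d$, while $N$ evaluations still require $c_+\ge\frac14\sqrt{d/\log(162N)}$.

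**Proposition 1.**

*(i) Every linear $\eta$-admissible $N$-query estimator satisfies*
$$N\ge\frac1{162}\exp\Big(\frac d{16c_+^2}\Big).$$

*(ii) If $c_->\sqrt d$, there is a linear $\eta$-admissible estimator that evaluates two gradients.*

Part (ii) uses the following secant estimator, which we will need again.

**Lemma 1.** *Let $u$ be a unit vector, and let $\psi:\mathbb R^d\to\mathbb R$ be continuous, integrable and vanishing at infinity. Two gradient evaluations, at points independent of $U$, give a random vector $y$, linear in the answers, such that for all $U\in\mathcal U$,*
$$\mathbb E[y]=\int\nabla^2U(x)u\,\psi(x)\,dx,\qquad |y|\le\|\psi\|_1.$$

### 4.2 A nonlinear estimator

Our main result is that the exponential cost disappears once linearity is dropped.

**Proposition 2.** *Suppose that $T_n(c_-)^2>d$, or that $n=d$. Then there is an $\eta$-admissible estimator that evaluates at most $n+16$ gradients, uses no function values, and has $v\le25d^2$.*

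We describe the construction in the first case.

**A random zoom** Let $M$ be a large parameter. Draw independently $X\sim q_\omega$ and $S$ uniform on $[0,M]$, and put $h=e^{-S}/(M\sqrt{s_+})$. Define
$$f(a)=\frac{\nabla U(X+ha)-\nabla U(X)}h,\qquad \sigma(a,b)=\langle f(a),b\rangle-\langle a,f(b)\rangle.$$
The map $f$ is a $1$-Lipschitz gradient field with $f(0)=0$, so it sends $\mathbb B$ into itself. If $U$ is quadratic, $f$ is a symmetric linear map and the asymmetry $\sigma$ vanishes. No choice of $h$ makes $\sigma$ surely small on all of $\mathcal U$. The next lemma compensates for this without creating bias.

**Lemma 2.** *Let $L,\varepsilon>0$, and let $M$ be large enough in terms of $d,L,\varepsilon$. There is a procedure that receives $X$, $h$, $\nabla U(X)$ and points $a,b\in\mathbb B$, evaluates $12$ more gradients, and returns a number $R$ with*
$$R\ge L|\sigma(a,b)|-\varepsilon,\qquad\mathbb E[R]=0,\qquad\mathbb E[R^2]\le\varepsilon^2.$$
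*This holds for every $U\in\mathcal U$ and every rule for choosing $(a,b)$, even one that depends on $U$, $X$ and $h$. The expectations include the draw of $(X,h)$.*

**A nearly positive matrix** Let $c_0\in(1,c_-)$ solve $T_n(c_0)^2=d$, and let $\gamma=1/(2T_n(c_0)T_n'(c_0))$. Appendix B.2 shows that there are real polynomials $p_1,p_2$ of degree at most $n$ with
$$x+c_0+\gamma\big(T_n(x)^2-d\big)=p_1(x)^2+p_2(x)^2.\tag{2}$$
Define coefficients $k_{ij}$ by
$$\sum_{i,j=0}^nk_{ij}x^iy^j=p_1(x)p_1(y)+p_2(x)p_2(y)-\gamma T_n(x)T_n(y).$$
The orbit of a unit vector $z$ is $z_0=z$, $z_{i+1}=f(z_i)$. We set
$$K(z)=d\sum_{i,j}k_{ij}z_iz_j^\top+\gamma dI.$$

**Its bias** For a second unit vector $u$ with orbit $(u_i)$, and for $0\le r\le n$, put
$$m_i^r=\langle u_{\min(i,r)},z_{\max(i-r,0)}\rangle,\qquad\Phi_r=d\sum_{i,j}k_{ij}m_i^rm_j^r+\gamma d.$$
These numbers interpolate between $\Phi_0=u^\top K(z)u$ and $\Phi_n=z^\top K(u)z$. Let
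$$D_r=\Phi_{r+1}-\Phi_r\quad(r<n),\qquad D_n=c_0+\langle u,f(u)\rangle-\tfrac1d\operatorname{tr}K(u).$$
Finally, let $\Omega(u)=\frac d2\big((d+2)uu^\top-I\big)$ and $\psi_{h,u}(x)=q_\omega(x)-\int_0^1q_\omega(x-thu)\,dt$.

> **Algorithm 1: Admissible first-order estimator**
>
> 1. Draw $(X,h)$. Independently, draw $z$ and $u$ uniformly on the unit sphere, and $r$ uniformly in $\{0,\dots,n\}$.
> 2. Toss a fair coin. On heads, set $W=2K(z)$ and evaluate $f$ at one test point, given in Appendix B.2. On tails, set $W=2(n+1)D_r\Omega(u)$.
> 3. Obtain $y$ from Lemma 1 with $\psi=\psi_{h,u}$, and set $W'=\langle u,y\rangle\Omega(u)$.
> 4. Among the points where $f$ was evaluated in step 2, find a pair maximizing $|\sigma(a,b)|$. Obtain $R$ from Lemma 2 at this pair.
> 5. Return $\hat B=W+W'+(R-c_0)I$.

Proposition 2 is a statement about exact oracles and real arithmetic. Our choice of $M$ is at least exponential in $d$, so $h$ is far below machine precision.

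### 4.3 Optimality

The condition $T_n(c)^2>d$ turns out to be almost necessary, already for Gaussian targets. The variance enters only through a logarithm.

**Proposition 3.** *Every $\eta$-admissible $N$-query estimator with finite relative second moment $v$ satisfies*
$$T_N(c_+)^2\ge\frac d{2\cdot10^5\,N\log(dv)}.$$
*This remains true if some of the queries are Hessian-vector products.*

## 5 ILLUSTRATIONS

**Decreasing step sizes** The schedule $\eta_t=1/(t/2+1)$ of Guilmeau et al. (2026) starts with $\eta_0=1$. Satisfying (A3) and (A4) on $\mathcal V$ therefore requires a $1$-admissible estimator at the first iteration, and such estimators suffice at all iterations. Here $c_\pm=\cosh\rho$, with
$$\rho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

**Corollary 1.** *Let $\kappa\ge2$, and fix a budget $\bar v$ with $25d^2\le\bar v\le\exp(d^{o(1)})$. Let $N_*$ be the least number of queries of a $1$-admissible estimator with $v\le\bar v$.*

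*(i) $N_*\le16+\min\{d,\lceil\log(4d)/(2\rho)\rceil\}$, whereas linear estimators need at least $e^{d/144}/162$ queries.*

*(ii) If $d\to\infty$ and $\kappa=d^{o(1)}$, then $N_*=(1+o(1))\frac{\log d}{2\rho}$. This equals $(\frac14+o(1))\sqrt\kappa\log d$ if also $\kappa\to\infty$.*

*(iii) If $\kappa\le d^{2-\delta}$ for a fixed $\delta>0$, then $N_*=\Theta(\sqrt\kappa\log d)$.*

**Fixed sample sizes** We may instead fix the sample size and ask for the largest safe step. Consider $\Sigma^{-1}=\alpha I$. This is the starting point when NGVI is initialized at an isotropic Gaussian prior and the likelihood is log-concave.

**Corollary 2.** *Let $\Sigma^{-1}=\alpha I$ and $\eta\in(0,1]$.*

*(i) If $d\ge64\log(162N)$, a linear $\eta$-admissible $N$-query estimator can exist only if $\eta\le\frac{16}{\kappa-1}\sqrt{\log(162N)/d}$.*

*(ii) A linear $\eta$-admissible estimator with two queries exists if $\eta\le\frac2{\kappa-1}d^{-1/2}$.*

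*(iii) An $\eta$-admissible estimator with $n+16$ queries exists if $\eta\le\frac2{\kappa-1}d^{-1/(2n)}$.*

## 6 RELATED WORK

Wu and Gardner (2024) and Guilmeau et al. (2026) obtain well-posed Gaussian updates from sampled Hessians or from conjugate structure. The latter also note that small enough steps are well posed. The threshold in their argument depends on the realized estimate, whereas Corollary 2 concerns steps fixed in advance. Recent guarantees for Gaussian VI by Kim et al. (2026) and Lai and Chen (2026) also use sampled Hessians. Other methods secure positivity through a biased curvature estimate (Khan et al., 2018) or a modified update (Lin et al., 2020). Our lower bounds do not apply to these methods.

Jacob and Thiery (2015) study when scalar estimators can be both unbiased and nonnegative. Kaniewski et al. (2015) study the query complexity of this task on the Boolean cube. Removing a bias by sampling from a telescoping sum is a standard idea (Rhee and Glynn, 2015), but it does not by itself preserve positivity.

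Lemma 2 builds on the principle that Lipschitz maps are nearly affine at most locations and scales (Dorronsoro, 1985; see also Bates et al., 1999). What we add is an exactly centered random variable that expresses this principle with a bounded number of evaluations. The matrix $K(z)$ is related to polynomial approximations of the square root used in Gaussian sampling (Chow and Saad, 2014). Lemma 1 uses the auxiliary variable of slice sampling (Neal, 2003). Proposition 1 (i) combines a random projection with an extension theorem, in the spirit of Johnson and Lindenstrauss (1984).

The closest lower bounds concern other matrix-vector problems. Chewi et al. (2023) prove that Gaussian sampling needs $\Omega(\sqrt\kappa\log d)$ queries for $\kappa\le d^{1/5-\delta}$, through a reduction to block Krylov methods. Krylov-based arguments are developed further by Dereziński et al. (2026), Zhou and Suzuki (2026) and Chen et al. (2026). We also use randomly rotated matrices with repeated eigenvalues, but we replace the reduction by an exact linear identity between their laws. The mechanism of this identity is that of the recurrence for multivariate B-splines of Micchelli (1980).

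## 7 CONCLUSION

Unbiasedness and almost sure well-posedness of Gaussian NGVI are compatible without second derivatives. At unit step size, their cost is exponential in $d$ for linear estimators and logarithmic in $d$ in general.

These results concern the exact requirements (A3) and (A4). They do not prevent a linear estimator from being well posed with high probability, and they do not give convergence rates for non-conjugate targets. We do not know whether Proposition 2 can be achieved with moderate numerical precision.

## References

Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D., and Schechtman, G. (1999). Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9.

Chen, C., Epperly, E. N. W., Mahoney, M. W., Meyer, R. A., and Urschel, J. (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

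Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*, 36.

Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95.

Guilmeau, T., Hendrikx, H., and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*. arXiv:2604.00683.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*, 43.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26.

Kaniewski, J., Lee, T., and de Wolf, R. (2015). Query complexity in expectation. *ICALP*.

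Khan, M. E., Nielsen, D., Tangkaratt, V., Lin, W., Gal, Y., and Srivastava, A. (2018). Fast and scalable Bayesian deep learning by weight-perturbation in Adam. *ICML*.

Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures-Wasserstein to parameter space. arXiv:2602.18718.

Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.

Lin, W., Schmidt, M., and Khan, M. E. (2020). Handling the positive-definite constraint in the Bayesian learning rule. *ICML*.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.*, 10.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.*, 31.

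Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63.

Sun, F., Fatkhullin, I., and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. *NeurIPS*.

Tkocz, T. (2012). An upper bound for spherical caps. *Amer. Math. Monthly*, 119.

Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8.

Wu, K. and Gardner, J. R. (2024). Understanding stochastic natural gradient variational inference. *ICML*.

Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.

## A PROOFS OF SECTION 4.1

### A.1 Proof of Lemma 1

We may assume $\psi\not\equiv0$. Draw $(x,s)$ uniformly in $\{0<s<|\psi(x)|\}$. Let $(x_-,x_+)$ be the maximal open segment through $x$, oriented along $u$, on which $|\psi|>s$. This segment is bounded, and $\psi$ has constant sign on it. Set
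$$y=\|\psi\|_1\operatorname{sign}\psi(x)\,\frac{\nabla U(x_+)-\nabla U(x_-)}{|x_+-x_-|}.$$
Then $|y|\le\|\psi\|_1$. Given $s$ and the segment, $x$ is uniform on the segment, and the quotient is almost surely the average of $\nabla^2U\,u$ over it. Since $x$ has density $|\psi|/\|\psi\|_1$, the mean is as stated. ∎

### A.2 Proof of Proposition 1

We use three known facts.

- **Extension** (Wells, 1973). Finitely many values $a_i$ and gradients $g_i$ at points $x_i$ come from some $U\in\mathcal U$ if, for all $i,j$,
$$a_j-a_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\le\tfrac14|x_i-x_j|^2-\tfrac14|g_i-g_j|^2.$$
- **Spherical caps** (Tkocz, 2012). For $u$ uniform on the unit sphere and $0\le t<1$, $\mathbb P(|u_1|>t)\le2e^{-dt^2/2}$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $4$ in a standard Gaussian vector satisfies $\|P\|_{L^4}\le9\|P\|_{L^2}$.

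By Hölder's inequality, the last fact gives $\|P\|_{L^2}\le81\|P\|_{L^1}$. For homogeneous $P$, the same bound holds on the sphere, because the norm and direction of a Gaussian vector are independent.

*(i)* Write $c=c_+$ and $\hat B+cI=K_0+\mathcal L[U]$. Here $K_0$ and the linear map $\mathcal L$ depend only on the seed, and $\mathcal L[U]$ involves only the values and gradients of $U$ at the query points $x_1,\dots,x_N$. Taking $U=0$ gives $\mathbb E[K_0]=cI$.

The class $\mathcal U$ is symmetric, and it is separable for locally uniform convergence of functions and gradients. Hence, for almost every seed,
$$K_0\pm\mathcal L[U]\succeq0\quad\text{for all }U\in\mathcal U.\tag{3}$$

Let $U_u(x)=\frac12\langle u,x\rangle^2$ and $P(u)=u^\top\mathcal L[U_u]u$. Then $P$ is a homogeneous quartic. For each unit $u$, unbiasedness says that $P(u)$ has mean $1$ over the seed.

Fix a seed satisfying (3). Call a unit vector $u$ *good* if $2c|\langle u,x_i-x_j\rangle|\le|x_i-x_j|$ for all $i,j$. A uniform $u$ fails to be good with probability at most $p=N^2e^{-d/(8c^2)}$.

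For good $u$, the data of $2cU_u$ satisfy the extension condition: its left side vanishes for every quadratic, and its right side is nonnegative. Thus (3) gives $2c|P(u)|\le u^\top K_0u$. Applying the Cauchy–Schwarz inequality on the remaining directions yields
$$\mathbb E_u|P|\le\frac{\operatorname{tr}K_0}{2cd}+81\sqrt p\;\mathbb E_u|P|.$$

Suppose that $81\sqrt p<\frac12$. Move the last term to the left and average over the seed. This gives $1-81\sqrt p\le\frac12$, a contradiction. Hence $\sqrt p\ge1/162$, which is the claim.

*(ii)* Draw $z$ uniformly on the sphere, and take $y$ from Lemma 1 with direction $z$ and $\psi=q_\omega$. Then $|y|\le1$ and $\mathbb E[y\mid z]=\bar Bz$. The linear estimator
$$\hat B=\tfrac d2(yz^\top+zy^\top)+\tfrac{\sqrt d}2(dzz^\top-I)$$
is therefore unbiased. Moreover,
$$\hat B+\sqrt d\,I=\tfrac{\sqrt d}2\big[(y+\sqrt d\,z)(y+\sqrt d\,z)^\top+I-yy^\top\big]\succeq0.\qquad∎$$

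## B PROOFS OF SECTION 4.2

By Pinsker's inequality, for every $a\in\mathbb B$ and every possible value of $h$,
$$\|q_\omega(\cdot-ha)-q_\omega\|_1\le h|\Sigma^{-1/2}a|\le1/M.\tag{4}$$

### B.1 Proof of Lemma 2

**Step 1: the mean defect on a segment.** For $x\ne x'$, let
$$e(x,x')=\frac{|\nabla U(x)-\nabla U(x')|^2}{|x-x'|^2}\in[0,1],$$
and write $e_f(a,b)=e(X+ha,X+hb)$. Fix distinct $a,b\in\mathbb B$ and $t\in(0,1)$. Put $m=(1-t)a+tb$ and
$$\Delta_t(a,b)=(1-t)f(a)+tf(b)-f(m).$$
If $\xi_1,\xi_2$ are the difference quotients of $f$ on $[a,m]$ and $[m,b]$, then $\Delta_t(a,b)=t(1-t)|b-a|(\xi_2-\xi_1)$. The quotient on $[a,b]$ is $t\xi_1+(1-t)\xi_2$. Therefore
$$|\Delta_t(a,b)|^2=t(1-t)|b-a|^2\big[t\,e_f(a,m)+(1-t)e_f(m,b)-e_f(a,b)\big].\tag{5}$$

The three random segments of $\mathbb R^d$ in (5) have the same fixed direction, so each is described by its starting point and its log-length. By (4), each of their laws is within $1/M$ of the product of $q_\omega$ and a uniform law on an interval of length $M$. For the two subsegments, this interval is shifted by $\log t$ and $\log(1-t)$ relative to the full segment. A shift by $s$ changes the uniform law by at most $2|s|/M$.

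Since $t(1-t)|b-a|^2\le1$, taking expectations in (5) gives
$$\mathbb E|\Delta_t(a,b)|^2=\int e\,d\nu_{a,b,t},\qquad\|\nu_{a,b,t}\|_1\le\frac{2+2\log2}M\le\frac4M.\tag{6}$$
The signed measure $\nu_{a,b,t}$ on pairs of distinct points does not depend on $U$.

**Step 2: from defects to asymmetry.** Sums over $(x,x')$ now run over the three edges $(0,a)$, $(a,b)$, $(b,0)$. The circulation of the gradient field $f$ around this triangle is zero, while its trapezoidal approximation equals $\sigma(a,b)/2$. Hence
$$\sigma(a,b)=\int_0^1\zeta_t\,dt,\qquad\zeta_t=2\sum\langle\Delta_t(x,x'),x'-x\rangle.$$
The squared edge lengths sum to at most $6$, so $\zeta_t^2\le24\sum|\Delta_t(x,x')|^2$. Define
$$J(a,b,t)=2\sigma(a,b)\big(\sigma(a,b)-\zeta_t\big)+24\sum|\Delta_t(x,x')|^2.$$
Computing $J$ takes five evaluations of $f$, and $J$ is bounded by an absolute constant $J_{\max}$. Moreover,
$$J\ge\sigma^2+(\sigma-\zeta_t)^2\ge\sigma^2,\qquad\int_0^1J\,dt=24\sum\int_0^1|\Delta_t(x,x')|^2dt.\tag{7}$$

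**Step 3: removing the dependence on the chosen pair.** Partition $\mathbb B\times\mathbb B$ into finitely many Borel cells, at least two, of diameter at most $\delta$ and of uniform probability at least some $p_0>0$. Since $\sigma$ is $2$-Lipschitz in each argument, it varies by at most $4\delta$ on a cell.

Given $(a,b)$, let $p$ be the probability of its cell. Draw $(a_1,b_1)$ uniformly in that cell, $(a_2,b_2)$ uniformly outside it, and $t$ uniformly in $(0,1)$. Set
$$E=pJ(a_1,b_1,t)+(1-p)J(a_2,b_2,t)\ge p_0\,\sigma(a_1,b_1)^2.$$
This takes ten evaluations. Given everything drawn earlier, the mean of $E$ is the average of $J$ over $\mathbb B\times\mathbb B\times(0,1)$, whatever the pair $(a,b)$. By (6) and (7),
$$\mathbb E[E]=\int e\,d\nu,\qquad\|\nu\|_1\le288/M,$$
where $\nu$ depends neither on $U$ nor on the rule for choosing $(a,b)$.

**Step 4: centering.** Draw a pair $(x,x')$ from $|\nu|/\|\nu\|_1$. With two more gradients, compute
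$$E'=\|\nu\|_1\frac{d\nu}{d|\nu|}(x,x')\,e(x,x'),$$
with $E'=0$ if $\nu=0$. Then $\mathbb E[E']=\mathbb E[E]$ and $|E'|\le288/M$.

For $A>0$, the variable $R=A(E-E')$ is centered. Using $Ap_0s^2\ge L|s|-L^2/(4Ap_0)$, we obtain
$$R\ge L|\sigma(a,b)|-4L\delta-\frac{L^2}{4Ap_0}-\frac{288A}M.$$
Since $0\le E\le J_{\max}$, we also have
$$\mathbb E[R^2]\le2A^2\Big(\frac{288J_{\max}}M+\frac{288^2}{M^2}\Big).$$
Choose $\delta$ small, then $A$ large, then $M$ large. ∎

### B.2 Proof of Proposition 2

We first treat the case $T_n(c_-)^2>d$.

**Step 1: identity (2).** Let $F$ be the left side of (2), and let $x_0$ be the smallest zero of $T_n$. Our choices of $c_0$ and $\gamma$ give $F(-c_0)=F'(-c_0)=0$.

On $(-\infty,x_0]$, $T_n^2$ is a product of nonnegative, nonincreasing convex functions, so it is convex. Thus $F$ is convex there, and hence nonnegative. For $x\ge x_0$, we have $F(x)\ge x+c_0-\gamma d\ge F(x_0)\ge0$. A nonnegative real polynomial of degree $2n$ is a sum of two squares of polynomials of degree at most $n$, which proves (2). In particular,
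$$\sum_{i,j}k_{ij}x^{i+j}=x+c_0-\gamma d.\tag{8}$$

Let $\sigma_*$ be the maximum found in step 4 of Algorithm 1. Below, $\mathcal O(\sigma_*)$ hides constants depending only on $d$ and $n$, and in particular not on $M$. All orbits stay in $\mathbb B$.

**Step 2: heads.** For a polynomial $P=\sum P_ix^i$ of degree at most $n$, write $P[z]=\sum P_iz_i$. For $i,j<n$,
$$\langle z_{i+1},z_j\rangle-\langle z_i,z_{j+1}\rangle=\sigma(z_i,z_j).$$
So, up to $\mathcal O(\sigma_*)$, the product $\langle z_i,z_j\rangle$ depends only on $i+j$. Every linear identity between products of two polynomials of degree at most $n$ therefore transfers to the corresponding scalar products, with error $\mathcal O(\sigma_*)$. For (8), this gives
$$\tfrac1d\operatorname{tr}K(z)=c_0+\langle z,f(z)\rangle+\mathcal O(\sigma_*).\tag{9}$$

Next, let $Q=T_n'/n$, so that $T_n^2+Q^2-(xQ)^2=1$. With $w=Q[z]$ and $w'=(xQ)[z]$, we get
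$$|T_n[z]|^2=1+|w'|^2-|w|^2+\mathcal O(\sigma_*).$$
The test point of Algorithm 1 is $\hat w=w'/|w'|$, or $0$ if $w'=0$. Then
$$|w'|=\sum_{i<n}Q_i\langle\hat w,f(z_i)\rangle=\langle f(\hat w),w\rangle+\mathcal O(\sigma_*)\le|w|+\mathcal O(\sigma_*).$$
As $w$ and $w'$ are bounded, $|T_n[z]|^2\le1+\mathcal O(\sigma_*)$. Dropping the positive terms coming from $p_1$ and $p_2$, we conclude that
$$K(z)\succeq\gamma d\big(I-T_n[z]T_n[z]^\top\big)\succeq-\mathcal O(\sigma_*)I.$$
This branch evaluates $f$ at the $n+1$ points $z_0,\dots,z_{n-1},\hat w$.

**Step 3: tails.** For $r<n$, computing $D_r$ requires $f$ only at the $n+1$ points $u_0,\dots,u_r$ and $z_0,\dots,z_{n-r-1}$. The difference $m_i^{r+1}-m_i^r$ is zero for $i\le r$, and equals $\sigma(u_r,z_{i-r-1})$ for $i>r$. Thus $D_r=\mathcal O(\sigma_*)$.

Computing $D_n$ requires $f$ at $u_0,\dots,u_{n-1}$, and $D_n=\mathcal O(\sigma_*)$ by (9) applied to $u$.

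Combining Steps 2 and 3, there is $L=L(d,n)$ such that, in both branches,
$$W\succeq-L\sigma_*I,\qquad\operatorname{tr}W\le d(4c_0+L\sigma_*).\tag{10}$$

**Step 4: unbiasedness.** The fourth moments of the uniform law on the sphere give
$$\mathbb E_u[(u^\top Gu)\Omega(u)]=G\quad\text{for all }G\in\mathbb S^d.\tag{11}$$
Fix $(X,h)$ and let $\bar K=\mathbb E_z[K(z)]$. Since $\mathbb E_z[\Phi_n]=\frac1d\operatorname{tr}K(u)$, telescoping gives
$$\sum_{r=0}^n\mathbb E_z[D_r]=c_0+\langle u,f(u)\rangle-u^\top\bar Ku.$$
By (11), averaging the two branches cancels $\bar K$:
$$\mathbb E[W\mid X,h]=c_0I+\mathbb E_u[\langle u,f(u)\rangle\Omega(u)].$$
Now $\mathbb E_X[f(u)]=\int_0^1\mathbb E_X[\nabla^2U(X+thu)]u\,dt$. By Lemma 1 and the definition of $\psi_{h,u}$, it follows that $\mathbb E[f(u)+y\mid u,h]=\bar Bu$. Using (11) again, $\mathbb E[W+W']=c_0I+\bar B$. Since $\mathbb E[R]=0$, we obtain $\mathbb E[\hat B]=\bar B$.

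**Step 5: positivity, second moment and cost.** Take $\varepsilon\le1/6$ with $c_0+2\varepsilon<c_-$. Apply Lemma 2 with $L$ from (10), and with $M\ge d^2/\varepsilon$.

By (4), $\|\psi_{h,u}\|_1\le1/M$. Since $\|\Omega(u)\|\le d^2$, this gives $\|W'\|\le\varepsilon$. Together with (10) and $R\ge L\sigma_*-\varepsilon$, we get
$$\hat B+(c_0+2\varepsilon)I\succeq0,$$
and hence $\hat B\succ-c_-I$.

The trace of this matrix is at most $d(4c_0+2|R|+4\varepsilon)$, and the same quantity bounds $\|\hat B\|$. Therefore $\mathbb E\|\hat B\|^2\le d^2(4c_0+6\varepsilon)^2\le25d^2c_0^2$.

The algorithm evaluates one gradient at $X$, at most $n+1$ in step 2, two in step 3 and twelve in step 4. The total is at most $n+16$.

**The case $n=d$.** Let $e_1,\dots,e_d$ be the standard basis, and let $\operatorname{sym}$ denote the symmetric part. Take $c_0=1$ and $W=I+\operatorname{sym}\sum_if(e_i)e_i^\top$. The test point is a unit eigenvector $\hat w$ for the least eigenvalue of $W$. Then
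$$\hat w^\top W\hat w=1+\langle f(\hat w),\hat w\rangle+\mathcal O(\sigma_*)\ge-\mathcal O(\sigma_*),$$
and $\operatorname{tr}W\le2d$, so (10) holds.

Draw $i$ uniformly, take $y$ from Lemma 1 with direction $e_i$ and $\psi=\psi_{h,e_i}$, and set $W'=d\operatorname{sym}(ye_i^\top)$. Then $\mathbb E[W+W']=I+\bar B$ and $\|W'\|\le d/M$, so Step 5 applies. ∎

## C PROOFS OF SECTION 4.3

We restrict the estimator to $U(x)=\frac12x^\top Bx$. Every query is then determined by one product of $B$ with a vector. Write $c=c_+$, and define
$$\lambda_j=\cos\frac{j\pi}{2N}\quad(0\le j\le2N),\qquad x_*=-c-\frac{c+1}{N^2}.$$
Let $\ell_j$ be the Lagrange weights for which $P(x_*)=\sum_j\ell_jP(\lambda_j)$ whenever $\deg P\le2N$. Their signs alternate, so $\Lambda:=\sum_j|\ell_j|=T_{2N}(|x_*|)$.

If $c=\cosh t$, then $|x_*|+1=2\cosh^2(t/2)(1+N^{-2})\le2\cosh^2(t/2+1/N)$. Hence $|x_*|\le\cosh(t+2/N)$, and
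$$\Lambda\le e^4T_{2N}(c)\le110\,T_N(c)^2.\tag{12}$$

Given a multiset $\mathsf s$ of $d$ reals and an element $\lambda$ of it, let $B=O\operatorname{diag}(\mathsf s)O^\top$ with $O$ a Haar orthogonal matrix. Let $u$ be the column of $O$ attached to one copy of $\lambda$. Fix $\epsilon\in(0,1)$ and put $B_\epsilon=(1-\epsilon)B+\epsilon E$, where $E$ is independent and has a continuous density on $\mathbb S^d$ supported in $\{\|E\|\le1\}$. For an algorithm with bounded output $\tilde K\in\mathbb S^d$, define
$$\phi(\mathsf s,\lambda)=\mathbb E[u^\top\tilde K(B_\epsilon)u].$$
We write $\mathsf s\pm2[\lambda]$ for adding or removing two copies of $\lambda$.

### C.1 An exact identity

**Lemma 3.** *Let $\mathsf s$ have $d+2$ elements and contain each $\lambda_j$ at least four times. Every randomized adaptive algorithm with bounded output and $N$ matrix-vector products satisfies*
$$\sum_j\ell_j\,\phi(\mathsf s-2[\lambda_j],\lambda_j)=\sum_{i,j}\ell_i\ell_j\,\phi(\mathsf s-2[\lambda_i]-2[\lambda_j]+2[x_*],x_*).\tag{13}$$

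*Proof.* Each term of (13) comes with a matrix-valued measure $\mathbb E[uu^\top;B\in\cdot]$. Let $\mathsf M$ be their combination with the weights of (13), left side minus right side. We first show that $\mathsf M$ is invisible to nonadaptive queries.

Let $Z\in\mathbb R^{d\times N}$ be standard Gaussian and independent of $O$. Put $Y=[Z,BZ]$, $G=Y^\top Y$ and $\xi=Y^\top u$. The matrix $\Gamma=O^\top Z$ is standard Gaussian and independent of $O$. If its rows are $\Gamma_i$ and the eigenvalues of $B$ are $b_i$, then $G=\sum_i\xi_i\xi_i^\top$ with $\xi_i=(\Gamma_i,b_i\Gamma_i)^\top$. The vector $\xi$ is the $\xi_i$ attached to the marked eigenvalue $\lambda$.

For $\Theta\in\mathbb S^{2N}$ near zero, set $C_b=[I_N,bI_N]$ and
$$Q(b)=I_N+C_b\Theta C_b^\top,\qquad\Pi(b)=\det Q(b),\qquad\Psi(b)=C_b^\top Q(b)^{-1}C_b.$$
Gaussian integration gives
$$\mathbb E\big[(1,\xi\xi^\top)e^{-\langle\Theta,G\rangle/2}\big]=(1,\Psi(\lambda))\prod_i\Pi(b_i)^{-1/2}.$$

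Both $\Pi$ and $\Pi\Psi$ are polynomials in $b$ of degree at most $2N$. Combine these transforms with the weights of (13), and factor out $\prod_{b\in\mathsf s}\Pi(b)^{-1/2}$. The left side gives
$$\sum_j\ell_j\Pi(\lambda_j)(1,\Psi(\lambda_j))=\Pi(x_*)(1,\Psi(x_*)).$$
The right side gives $\Pi(x_*)^2\,\Pi(x_*)^{-1}(1,\Psi(x_*))$, which is the same. By uniqueness of Laplace transforms, the combination of the measures $\mathbb E[(1,\xi\xi^\top);G\in\cdot]$ vanishes.

Given $\Gamma$, the matrix $Y$ is uniform among the matrices with Gram matrix $G$. By invariance under the orthogonal maps that fix $Y$,
$$\mathbb E[uu^\top\mid\Gamma,Y]=YG^+\xi\xi^\top G^+Y^\top+\frac{1-\xi^\top G^+\xi}{d-\operatorname{rank}G}(I-YG^+Y^\top),$$
where $G^+$ is the pseudo-inverse and $\operatorname{rank}G\le2N<d$. This is linear in $(1,\xi\xi^\top)$, with coefficients depending only on $Y$. So the combination of the measures $\mathbb E[uu^\top;Y\in\cdot]$ vanishes too. In other words, the image of $\mathsf M$ under $B\mapsto BZ$ is zero for almost every $Z$. Its Fourier transform is continuous in $Z$, so this holds for every $Z$.

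Replacing $B$ by $B_\epsilon$ preserves this property and turns $\mathsf M$ into a measure with a continuous, compactly supported density $w$. By continuity, $w$ integrates to zero on every nonempty affine subspace $\{B:BZ=Z'\}$ with $Z$ of rank $N$.

Now fix the seed of the algorithm. After orthogonalizing and padding, we may assume that it makes exactly $N$ orthonormal queries. The matrices producing a given list of answers form one such affine subspace, and $\tilde K$ is constant on it. Applying Fubini's theorem once per query writes Lebesgue measure on $\mathbb S^d$ as a mixture of Lebesgue measures on these subspaces. Hence $\int\langle\tilde K(B),w(B)\rangle\,dB=0$. Averaging over the seed gives (13). ∎

### C.2 Proof of Proposition 3

We may assume $d\ge32N$ and $\Lambda\le d$. Otherwise the claim follows from $T_N(c)\ge1$ or from (12).

**Step 1: truncation.** Set $\tau=16N^2\Lambda v$ and $\epsilon=1/(4N^2\Lambda)$. Let $K_1=(\hat B+cI)/(c+1)$. Define $\tilde K=K_1$ if $0\preceq K_1\preceq\tau I$, and $\tilde K=0$ otherwise. Then $0\le\phi\le\tau$ for all spectra, including those that contain $x_*$.

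On inputs of norm at most $1$, we have $K_1\succeq0$ almost surely and $\mathbb E\|K_1\|^2\le4v$. Truncation therefore moves the mean by at most $4v/\tau$. For spectra in $[-1,1]$, unbiasedness gives
$$\Big|\phi(\mathsf s,\lambda)-\frac{\lambda+c}{c+1}\Big|\le\frac{4v}\tau+\epsilon=\frac1{2N^2\Lambda}.$$
When all elements of $\mathsf s$ lie in $[-1,1]$, the left side of (13) is thus at most
$$\frac{x_*+c}{c+1}+\frac1{2N^2}=-\frac1{2N^2}.$$

**Step 2: varying the multiplicities.** Let $m=\lfloor d/(16N)\rfloor\ge2$. For $a\in\mathbb Z^{2N}$, let $\mathsf s(a)$ contain $4m+2a_j$ copies of $\lambda_j$ for each $j\ge1$, completed to $d+2$ elements by copies of $\lambda_0$. Define
$$\varphi(a)=\phi(\mathsf s(a)-4[\lambda_0]+2[x_*],x_*)$$
when the multiplicities of this last multiset are nonnegative, and $\varphi(a)=0$ otherwise.

Let $e_1,\dots,e_{2N}$ be the basis of $\mathbb Z^{2N}$, let $e_0=0$, and put $\mathcal D\varphi(a)=\sum_j\ell_j\varphi(a-e_j)$. On the box $\max_j|a_j|\le m$, Lemma 3 applies to $\mathsf s(a)$, and the right side of (13) is $\mathcal D^2\varphi(a)$. Hence
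$$\mathcal D^2\varphi\le-\frac1{2N^2}\ \text{ on the box},\qquad\varphi\ge0\ \text{ and }\ |\mathcal D^2\varphi|\le\Lambda^2\tau\ \text{ everywhere}.\tag{14}$$

**Step 3: averaging.** Let $\vartheta=1/(4\Lambda)$, and let $\varpi$ be the probability on $\mathbb Z^{2N}$ proportional to $\prod_j\operatorname{sech}(\vartheta a_j)$. Since $\sum_j\ell_j=1$, the adjoint of $\mathcal D$ is $\mathcal D^*=1+\sum_{j\ge1}\ell_j\nabla_j$, where $\nabla_j$ is the forward difference in $a_j$.

The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. Integrating these bounds gives
$$|\nabla_j\varpi|\le(e^\vartheta-1)\varpi,\qquad|\nabla_i\nabla_j\varpi|\le(e^\vartheta-1)^2\varpi.$$
As $\Lambda(e^\vartheta-1)\le\frac13$, we obtain $(\mathcal D^*)^2\varpi\ge(1-\frac23-\frac19)\varpi\ge0$.

Let $p$ be the mass of $\varpi$ outside the box. The inequality $\cosh(s+t)\ge\frac12e^t\cosh s$ for $s,t\ge0$ gives $p\le4Ne^{-\vartheta m}$. By (14),
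$$0\le\sum_a\varphi\,(\mathcal D^*)^2\varpi=\sum_a\varpi\,\mathcal D^2\varphi\le-\frac{1-p}{2N^2}+p\Lambda^2\tau.$$
Rearranging,
$$e^{m/(4\Lambda)}\le4N(1+2N^2\Lambda^2\tau)\le132N^5\Lambda^3v\le(dv)^8.$$
Since $m\ge d/(32N)$, this gives $\Lambda\ge d/(1024N\log(dv))$. We conclude with (12). ∎

## D PROOFS OF SECTION 5

**Proof of Corollary 1.** Here $c_\pm=\cosh\rho\le3$, and $\frac14e^{2n\rho}<T_n(c_\pm)^2\le e^{2n\rho}$. Part (i) follows from Propositions 1 and 2. Proposition 3 gives
$$2\rho N_*\ge\log d-\log N_*-\log\big(2\cdot10^5\log(d\bar v)\big),$$
and the last term is $o(\log d)$. By (i), $\log N_*=o(\log d)$ in case (ii), and $\log N_*\le(1-\delta/2+o(1))\log d$ in case (iii). Both claims follow, since $\rho=\Theta(\kappa^{-1/2})$ for $\kappa\ge2$ and $\rho\sqrt\kappa\to2$ as $\kappa\to\infty$. ∎

**Proof of Corollary 2.** Here $c_\pm=c=1+2/(\eta(\kappa-1))$. In (i), Proposition 1 gives $c\ge\frac14\sqrt{d/\log(162N)}\ge2$. Hence $c-1\ge c/2$, which yields the stated bound. In (ii), $c>\sqrt d$, so Proposition 1 (ii) applies. In (iii), $T_n(c)^2\ge c^{2n}>d$, so Proposition 2 applies. ∎
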